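# BOUNDING TERMINAL-ACTION DEVIATION IN PARALLEL SAMPLING VIA DIRECT COMPARISON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel sampling shortens inference in World Action Models (WAMs), but its output can differ from that of sequential sampling. For the DASH sampler, a recent theorem bounds the deviation of the final action by the accumulated acceptance score, provided the calibrated sensitivities are valid. The existing proof uses four lemmas and an unrolled matrix recursion. We prove the same theorem, with the same constants, by summing one scalar inequality. The proof compares the reference state directly with the point at which DASH evaluated the model. It introduces no residual and applies the sensitivity hypothesis once per step. An example shows that the argument remains valid in cases where the original intermediate estimates are false.

## 1 INTRODUCTION

World Action Models generate future video and robot actions through a chain of denoising steps. DASH (Anonymous, 2026) updates several steps at once by Picard iteration, assigns each updated position a score, and accepts positions while the total score stays within a budget. Its main guarantee, Theorem 7 of that paper, says that this total bounds the deviation of the final action from sequential Euler sampling. We call that paper *the source* and follow its numbering when we refer to its results.

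The source's proof is built around a residual: the difference between an accepted state and an exact Euler step from its accepted predecessor. It derives a formula for this residual (Lemma 3), bounds it (Lemma 5), and shows how it enters the error (Lemma 6). It then unrolls the error recursion into ordered matrix products and applies a budget invariant (Lemma 4). This is the only earlier proof we know. Liu et al. (2026) state the same guarantee as their Theorem 5, and their main text describes the same residual route.

However, the residual involves the velocity at the accepted predecessor, which in general enters neither sampler's update. The existing proof adds and subtracts this velocity and must then estimate two differences. We leave it out and estimate one. We also weight the error by the vectors that DASH already uses to compute its scores, so that the estimate telescopes. Our contributions are the following:

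- We prove the terminal-action bound at full strength, with no auxiliary lemma and no cited result (Section 4).
- We show that the proof needs the sensitivity bound on only one pair of states per step, and that this condition implies neither Lemma 5 nor Lemma 6 of the source (Section 5).
- We recover the source's diffusion and finite-precision bounds by the same calculation (Appendix A).

## 2 RELATED WORK

**Parallel and Speculative Sampling.** Shih et al. (2023) introduce sliding-window Picard sampling for diffusion models and bound its total-variation error under an assumed convergence rate. Tang et al. (2024) and Xiu et al. (2026) accept states by testing local residuals. Bajpai et al. (2026) bound the error of speculative Euler steps using a velocity tolerance and a Jacobian bound. These works use acceptance rules different from that of DASH. The algorithm, the theorem, the weight recursion (3) and the differenced update (6) below are all due to the source.

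**Error Analysis of Iterative Methods.** Transporting local errors to the final time is the classical way to analyze one-step methods (Hairer et al., 1993), and the source follows this pattern. Our viewpoint comes from perturbed iterate analysis (Mania et al., 2017), which treats a parallel algorithm as a serial one evaluated at perturbed inputs. Backward-propagated weights are familiar from adjoint error estimation (Cao & Petzold, 2004), and nonnegative linear potentials from the theory of positive systems (e.g., Mason & Shorten, 2007). Weighting a recursion so that it telescopes is a standard proof of the discrete Grönwall inequality. None of these devices is new. Our contribution is to use them to remove the residual analysis from this theorem.

## 3 PRELIMINARIES

**Norms and Notation.** A state $X=(V,A)$ has a video part and an action part, with norms $\|\cdot\|_v$ and $\|\cdot\|_a$. Any norms are allowed, including the source's RMS and scaled maximum norms. Write

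$$|X|=\begin{pmatrix}\|V\|_v\\ \|A\|_a\end{pmatrix}.$$

Vectors and matrices are compared entrywise, so $|X+X'|\le |X|+|X'|$.

**Sequential Sampling.** Fix the initial state $X_0$, the conditioning, and a schedule with $T\ge1$ steps. Let $f_{i-1}^m$ be the model velocity and $\Delta\tau_{i-1}^m$ the signed step size for modality $m\in\{v,a\}$. The Euler increment $\Delta_i$ has components $\Delta_i^m(X)=\Delta\tau_{i-1}^m f_{i-1}^m(X)$. The sequential reference is

$$X_0^*=X_0,\qquad X_i^*=X_{i-1}^*+\Delta_i(X_{i-1}^*),\qquad i=1,\dots,T. \tag{1}$$

**Parallel Sampling with DASH.** A round starts at the last accepted position $b$, called the anchor, with $b=0$ initially. It holds estimates $X_b^{(k)},\dots,X_{b+w}^{(k)}$, where $w=\min(p,T-b)$ for a window size $p\ge1$, and $X_b^{(k)}$ is the accepted anchor state. It computes

$$X_j^{(k+1)}=X_b^{(k)}+\sum_{i=b+1}^{j}\Delta_i\big(X_{i-1}^{(k)}\big),\qquad b\le j\le b+w. \tag{2}$$

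Calibration supplies nonnegative $2\times2$ matrices $\widehat L_i$. Set $K_i=\operatorname{diag}(|\Delta\tau_{i-1}^v|,|\Delta\tau_{i-1}^a|)\,\widehat L_i$, and define nonnegative row vectors by

$$r_T=[0,1],\qquad \gamma_i=r_iK_i,\qquad r_{i-1}=r_i+\gamma_i,\qquad i=T,\dots,1. \tag{3}$$

This is the source's Eq. (30), continued to $r_0$. It produces the DASH weights $\gamma_i=[0,1](I+K_T)\cdots(I+K_{i+1})K_i$. The score of position $i$ in the round is

$$\eta_i=\gamma_i\,\big|X_{i-1}^{(k+1)}-X_{i-1}^{(k)}\big|. \tag{4}$$

Given a budget $\varepsilon_A\ge0$ and $C_0=0$, the positions $i=b+1,\dots,b+w$ are accepted in order for as long as

$$C_i:=C_{i-1}+\eta_i\le \varepsilon_A\, i/T. \tag{5}$$

Acceptance freezes a position's state, score and total. The remaining estimates carry over to the next round, where they are scored again. Positions entering the window are initialized by extrapolation with the anchor velocity, although the proof allows any initialization. A run is *completed* once position $T$ is accepted. Arithmetic is exact except in Appendix A.

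## 4 TERMINAL-ACTION DEVIATION BOUND

**Accepted trajectory.** From now on, $X_i=(V_i,A_i)$, $\eta_i$ and $C_i$ denote frozen values. In the round that accepts position $i$, let $Y_{i-1}=X_{i-1}^{(k)}$ be the point at which $\Delta_i$ is evaluated. Position $i-1$ either anchors that round or is accepted during it, so $X_{i-1}^{(k+1)}=X_{i-1}$. Taking consecutive differences in (2), and reading off (4), we get

$$X_i=X_{i-1}+\Delta_i(Y_{i-1}),\qquad \eta_i=\gamma_i\,|Y_{i-1}-X_{i-1}|. \tag{6}$$

The hypothesis and conclusion below are those of the source's Assumption 1 and Theorem 7.

**Assumption 1 (Sensitivity bounds).** *For every $i$ there is a matrix $L_i$ with $0\le L_i\le\widehat L_i$ such that*

$$|f_{i-1}(X)-f_{i-1}(X')|\le L_i\,|X-X'|$$

*whenever each of $X,X'$ is a refinement state, the accepted state, or the reference state at position $i-1$.*

**Theorem 1 (Terminal-action deviation).** *If Assumption 1 holds, then for every completed run,*

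$$\|A_T-A_T^*\|_a\le\sum_{i=1}^T\eta_i=C_T\le\varepsilon_A.$$

*Proof.* Apply Assumption 1 to $Y_{i-1}$ and $X_{i-1}^*$ and multiply by the absolute step sizes:

$$|\Delta_i(Y_{i-1})-\Delta_i(X_{i-1}^*)|\le K_i\,|Y_{i-1}-X_{i-1}^*|. \tag{7}$$

Let $e_i=X_i-X_i^*$. By (1) and (6), $e_i=e_{i-1}+\Delta_i(Y_{i-1})-\Delta_i(X_{i-1}^*)$. Since $r_i$ and $\gamma_i$ are nonnegative,

$$
\begin{aligned}
r_i|e_i|
&\le r_i|e_{i-1}|+\gamma_i\,|Y_{i-1}-X_{i-1}^*| &&\text{by (7) and } r_iK_i=\gamma_i,\\
&\le r_i|e_{i-1}|+\gamma_i|e_{i-1}|+\eta_i &&\text{by the triangle inequality through } X_{i-1},\\
&= r_{i-1}|e_{i-1}|+\eta_i &&\text{by (3).}
\end{aligned}
\tag{8}
$$

Sum over $i=1,\dots,T$. As $e_0=0$ and $r_T|e_T|=\|A_T-A_T^*\|_a$, we obtain $\|A_T-A_T^*\|_a\le\sum_i\eta_i$. This sum is $C_T$ by definition, and $C_T\le\varepsilon_A$ is the test (5) that position $T$ passed. □

**Scope of the guarantee.** The theorem concerns completed runs, so its proof needs no termination argument. Every run does complete, for the reason given in the source. The anchor does not move, so $\eta_{b+1}=0$ and $C_{b+1}=C_b\le\varepsilon_A b/T$, and each round therefore accepts a position. As in the source, the bound is conditional. Calibration on finitely many samples certifies neither Assumption 1 nor (7), and the bound says nothing about task success.

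## 5 COMPARISON WITH THE RESIDUAL PROOF

**Q1: Which steps are removed?**

Both proofs begin by differencing the Picard sums and identifying the accepted predecessor. Table 1 lists what each does afterwards.

Table 1: **Ingredients of the two proofs.**

| Ingredient | Source | Section 4 |
|---|---|---|
| Formula for the residual | Lemma 3 | Not needed |
| Bound on the residual | Lemma 5 | Not needed |
| One-step error estimate | Lemma 6, in terms of the residual | (8), in terms of the score |
| Uses of Assumption 1 per step | Two | One |
| Passage to the final step | Unrolled matrix products | Scalar telescoping sum |
| $C_T\le\varepsilon_A$ | Invariant over rounds (Lemma 4) | The last acceptance test |

**Q2: Are the source's estimates still used implicitly?**

They are not. Our proof uses Assumption 1 only through (7), and the conclusion of either Lemma 5 or Lemma 6 can fail while (7) holds. In terms of the residual $d_i=X_i-X_{i-1}-\Delta_i(X_{i-1})$, those conclusions are

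$$|d_i|\le K_i|X_{i-1}-Y_{i-1}|,\qquad |e_i|\le(I+K_i)|e_{i-1}|+|d_i|. \tag{9}$$

Take scalar video and action states with the absolute value as norm. Let $X_0=0$, $T=p=4$, $\varepsilon_A=3$, and let all step sizes be $-1/4$. Set $\widehat L_i=\operatorname{diag}(0,4)$, so that $K_i=\operatorname{diag}(0,1)$ and $\gamma_i=[0,2^{4-i}]$. Let the video velocity vanish. For a real parameter $\lambda$, choose the action velocities so that

$$\Delta_1^a=0,\qquad \Delta_2^a=1,\qquad \Delta_3^a=A,\qquad \Delta_4^a=A+\lambda A(2-A).$$

The first anchor velocity is zero, so DASH initializes every estimate at zero. For every $\lambda$, the first round and the reference give these values:

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $A_i$ | 0 | 1 | 1 | 1 |
| $A_i^*$ | 0 | 1 | 2 | 4 |
| $\eta_i$ | 0 | 0 | 2 | 1 |
| $C_i$ | 0 | 0 | 2 | 3 |
| $\varepsilon_A i/T$ | 3/4 | 3/2 | 9/4 | 3 |

All four positions are accepted, and every $Y_{i-1}$ is zero. Condition (7) holds for $i\le3$ because those increments are 1-Lipschitz in $A$. It holds for $i=4$ because $\Delta_4^a(0)=0$ and $\Delta_4^a(2)=2$. Our proof therefore applies for every $\lambda$.

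At $i=4$, however, the action components of (9) read

$$|1+\lambda|\le1,\qquad 3\le2+|1+\lambda|.$$

The first is false for $\lambda=1$, and the second is false for $\lambda=-1$. This does not contradict the source, because Assumption 1 fails at these values. It shows that (7) is strictly weaker than Assumption 1 and that our proof passes through neither estimate.

**Q3: Could a longer proof give a smaller constant?**

No. For $\lambda=0$ the example satisfies Assumption 1 at all pairs of states, and $\|A_4-A_4^*\|_a=C_4=\varepsilon_A=3$. Both inequalities of Theorem 1 are thus attained by a run of DASH.

## 6 CONCLUSION

We gave a direct proof of the terminal-action bound for DASH. At each step, the weighted error $r_i|e_i|$ grows by at most the score recorded for that step. It starts at zero and ends at the action deviation, which proves the theorem. The only property of the model that enters is its sensitivity between the two points at which the parallel and sequential updates evaluate it.

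## APPENDIX

## A EXTENSION TO DIFFUSION SAMPLERS AND FINITE PRECISION

This appendix is not needed for Theorem 1. It derives the source's two extensions together.

For scalars $\alpha_i^m,\beta_i^m$ and model predictions $h_{i-1}^m$, use the increment

$$\Delta_i^m(X)=(\alpha_i^m-1)X^m+\beta_i^m h_{i-1}^m(X)$$

in (1) and (2). Following the source, define

$$K_i=\operatorname{diag}_m(|\beta_i^m|)\,\widehat L_i,\qquad P_i=\operatorname{diag}_m(|\alpha_i^m|)+K_i,\qquad R_i=\operatorname{diag}_m(|\alpha_i^m-1|)+K_i,$$

and replace (3) by $r_T=[0,1]$, $\gamma_i=r_iR_i$, $r_{i-1}=r_iP_i$. To allow for rounding, suppose that the stored states satisfy

$$X_i=X_{i-1}+\Delta_i(Y_{i-1})+\rho_i,\qquad |\rho_i|\le\varrho_i.$$

The scores $\eta_i=\gamma_i|Y_{i-1}-X_{i-1}|$ and the tests (5) are evaluated exactly on these stored states.

**Proposition 2 (Diffusion sampling with rounding).** *If Assumption 1 holds with $h$ in place of $f$, then every completed run has $C_T\le\varepsilon_A$ and*

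$$\|A_T-A_T^*\|_a\le C_T+\sum_{i=1}^T r_i\varrho_i.$$

*Proof.* The difference of the two updates is

$$e_i^m=\alpha_i^m e_{i-1}^m+(\alpha_i^m-1)(Y_{i-1}-X_{i-1})^m+\beta_i^m\big[h_{i-1}^m(Y_{i-1})-h_{i-1}^m(X_{i-1}^*)\big]+\rho_i^m.$$

Take norms, apply the assumption to the bracket, and use $|Y_{i-1}-X_{i-1}^*|\le|Y_{i-1}-X_{i-1}|+|e_{i-1}|$. Multiplying by $r_i$ gives

$$r_i|e_i|\le r_iP_i|e_{i-1}|+r_iR_i|Y_{i-1}-X_{i-1}|+r_i\varrho_i=r_{i-1}|e_{i-1}|+\eta_i+r_i\varrho_i.$$

Summing over $i$ with $e_0=0$ gives the stated bound, and $C_T\le\varepsilon_A$ is (5) at $i=T$. □

The case $\varrho_i=0$ is the source's Proposition 8. The case $\alpha_i^m=1$, $\beta_i^m=\Delta\tau_{i-1}^m$, $h=f$ is its Eq. (32).
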